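# Beyond the Bias Gap in PAC-Semantics: Steady Distributions and a DNF-Learning Barrier for Valid Premises

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed that randomly masked examples help with proof search. In quasipolynomial time, one can tell queries that are often true from queries with a short refutation in polynomial calculus with resolution (PCR). The refutation may use unknown premises of two kinds: constraints *witnessed* by the examples, and clauses *valid* under the distribution. The theorem assumes a *bias gap*, meaning that a variable conditioned on a few others is either balanced or almost determined. Juba asked whether this assumption can be lifted. For every constant masking rate, we prove two results.

- Removing the assumption altogether is at least as hard as learning DNF. A quasipolynomial-time algorithm for all distributions would PAC-learn polynomial-size DNF, under every distribution, in quasipolynomial time. This holds already for resolution, with inverse-polynomial accuracy and valid premises that hold with probability 1.
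- Biases of every magnitude can nevertheless be handled. We give a quasipolynomial-time algorithm for PCR over *steady* distributions. Roughly, conditioning may raise a literal's probability by at most a polylogarithmic factor, and mild conditioning may lower it by at most such a factor unless a short clause excludes the literal. The proof uses the Kahn–Kalai theorem.

The first result needs the valid premises. For arbitrary distributions and witnessed premises alone, the question remains open.

## 1 Introduction

Suppose that assignments are drawn from an unknown distribution $D$, and that each coordinate is shown to us independently with probability $\mu$. We are given a formula $\varphi$ and want to certify that it is rarely true under $D$. We are required to succeed only when $\varphi$ has a short refutation from premises that the data support. We are told neither the premises nor the refutation, and we need not output them.

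This problem belongs to Valiant's PAC-Semantics [23]. Juba [13, Theorem 28] solved it in quasipolynomial time for PCR, provided that $D$ has a bias gap. He singled out the removal of that proviso as the most pressing question left by his work. The ultimate aim was an algorithm for all distributions, and an intermediate aim was to handle some class with medium-strength biases. We show that the ultimate aim, for the full theorem, would require a breakthrough in learning DNF. We then achieve the intermediate aim.

### 1.1 Motivation and context

A main argument for combining learning with reasoning is that the combined task may be easier than learning. Khardon and Roth [15] showed that complete examples let one answer queries about a DNF without learning it. Juba [12] gave a counterpart for partial examples. A premise that is visibly true in an example vanishes when the example is substituted into a proof, so such premises never have to be found.

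Witnessing is a demanding requirement under random masking. The rule $x_1\to x_2$ may hold in every example, yet both variables are hidden with constant probability. A long list of such rules on disjoint variables is almost never witnessed. The main theorem of [13] therefore also admits arbitrary clauses that are valid, or extremely close to valid, under $D$. These are the premises through which it uses the structure of $D$, such as its parity constraints.

The bias gap enters through the following observation. A long conjunction of balanced literals is almost always falsified by the visible coordinates, while almost-determined literals can be eliminated using short learned clauses. Neither argument applies to independent attributes that occur with probability $n^{-1/2}$. The statement that $\sqrt n$ such attributes are all absent holds with constant probability, and none of its literals is redundant. Rare attributes of this kind are common in data.

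### 1.2 Setting and results

Throughout, $\mu\in(0,1)$ is a constant. The *PAC-refutation problem* (Definition 4) asks us to distinguish two cases:

- the query has probability at least $\epsilon+2\gamma$;
- the query has a short refutation from valid clauses, together with constraints that are jointly witnessed with probability at least $1-\epsilon+2\gamma$.

One parameter $N$ bounds the number of variables, the sizes of the query and the refutation, and $1/\gamma$.

#### 1.2.1 Statement and discussion of results

**Theorem 1 (Negative result, cf. Theorem 17).** *Fix $\mu\in(0,1)$ and $\epsilon\in(0,1/2]$. Suppose that PAC-refutation for resolution, with witnessed and perfectly valid premises, can be solved for all distributions in time quasipolynomial in $N$. Then polynomial-size DNF can be PAC-learned under every distribution in quasipolynomial time. Likewise, time $2^{N^{o(1)}}$ would give a learner running in time $2^{n^{o(1)}}$.*

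The learnability of DNF has been open since Valiant's first paper on the subject [22]. The algorithm of Klivans and Servedio [16] takes time $2^{\tilde O(n^{1/3})}$, and no $2^{n^{o(1)}}$-time algorithm is known. Theorem 1 is a reduction rather than a lower bound. The known conditional hardness of DNF, as in [7], does not exclude quasipolynomial time. The theorem does show that leaving valid clauses implicit does not avoid the difficulty of learning them once attributes are missing at random.

Our algorithm replaces the bias gap by a comparison of each conditional probability with the literal's own base rate. We call $D$ *$K$-steady* if the two agree up to a factor $K$, with the exceptions and parameters given in Definition 7 and Section 3.2. The base rates themselves are unrestricted.

**Theorem 2 (Positive result, cf. Theorem 14).** *Over $K$-steady distributions, PAC-refutation for PCR can be solved with $N^{O(K^2\log^3N)}$ steps and field operations. The valid premises may each fail with probability $N^{-\Theta(K^2\log N)}$, for a sufficiently large constant in the exponent.*

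This is quasipolynomial when $K$ is polylogarithmic. The class includes affine distributions, and bias-gap distributions with sufficiently large width and small error. It also includes every distribution
$$D(x)\ \propto\ \exp\Big(\sum_i\theta_ix_i+H(x)\Big),$$
where the $\theta_i$ are arbitrary and $H$ is any function that changes by $O(\log\log N)$ when one bit is flipped. The function $H$ need not have a short description, and we do not learn it. On bias-gap distributions our exponent is worse than that of [13].

**Relationship to earlier work.** Query-driven learning [14, 9] finds valid premises when their violations are visible often enough. Under independent masking, this can be ensured by bounding their width. Lossy population recovery [17] can estimate the probability of a *given* conjunction of any width. The difficulty isolated by Theorem 1 is that a wide premise is unknown. Subsampling a ground set according to marginals has been used to speed up sampling [3]. We use it to preserve the existence of a solution.

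### 1.3 Technical overview

#### 1.3.1 Overview of the positive result, Theorem 14

Given a masked example, we first fill in the values implied by short learned clauses. We then set most of the remaining variables to their more likely values. A variable stays free with probability proportional to the rate of its less likely value. After this, every monomial of a fixed refutation is likely to be zero or of polylogarithmic degree.

This restriction will usually disagree with the true assignment in many places, so the issue is soundness. Steadiness implies that the set of hidden rare attributes is *spread*, in the sense of [2, 8]. The Kahn–Kalai theorem, proved by Park and Pham [18], then shows that the free variables contain the hidden rare attributes of *some other* solution. Thus the restricted query remains satisfiable.

#### 1.3.2 Overview of the negative result, Theorem 17

We build a CNF that routes a token through a switching network and forces it to end at a terminal of type $u$ or type $v$. We give two distributions on its solutions. In one, type $v$ is almost always absent. In the other, type $u$ is almost always absent. Their masked examples are statistically indistinguishable.

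The construction combines three known ideas:

- the dual polynomial for OR [20, 5], viewed as secret sharing [4];
- the use of randomly permuted layers to hide which of several paths starts at the source, due to Göös et al. [10];
- parity encoding [11], also used in [13].

We attach an example $z$ of the unknown DNF to the first distribution, using a positive example only when type $v$ is absent. Each term $T$ of the DNF then gives a perfectly valid rule: if $T(z)$ holds, type $v$ is absent. These rules refute the query that type $u$ is absent.

If we attach only negative examples, $z$ is independent of the network. We can then switch undetectably to the second distribution, where the query is often true. A reasoning algorithm must therefore distinguish positive examples from negative ones. As in Vadhan's reduction from learning to refutation [21], a hybrid argument and boosting give a learner.

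## 2 Our setting: background and approach

### 2.1 Partial examples

A *term* is a conjunction of literals on distinct variables. Probabilities of terms refer to $D$. The *cost* of a literal is $c(\ell)=\Pr[\neg\ell]$, and the cost of a term is the sum of the costs of its literals. We write $\log$ for the base-2 logarithm.

**Definition 3 (Masking).** A sample $\rho\in\{0,1,*\}^n$ from $M_\mu(D)$ is obtained by drawing $x\sim D$ and revealing each coordinate independently with probability $\mu$.

We identify $\rho$ with the term describing its visible coordinates. Since the mask is independent of $x$, the law of $x$ given $\rho$ is $D$ conditioned on this term.

### 2.2 Propositional proof systems

Resolution derives $A\vee B$ from $A\vee x$ and $B\vee\neg x$. Its size is the number of clauses.

PCR [6, 1] works over a field, with indeterminates $x_i,\bar x_i$ and axioms $x_i^2=x_i$ and $x_i+\bar x_i=1$. It derives polynomial equations by linear combination and by multiplication by indeterminates. A refutation derives $1=0$, and its size is the number of monomials. We identify a term $T$ with its monomial, so the clause $\neg T$ is the equation $T=0$. PCR polynomially simulates resolution over every field. Both systems are closed under substituting constants for variables.

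A system of equations is *witnessed* by $\rho$ if substituting the visible values turns each equation into $0=0$. For a clause, this means that one of its literals is visibly true.

**Definition 4 (PAC-refutation).** The input is a query $\varphi$ on $n$ variables and parameters $\epsilon,\gamma,N$, where $n,|\varphi|,1/\gamma\le N$. The algorithm receives samples from $M_\mu(D)$. In the problem with *tolerance* $\eta$, it must do the following with probability at least $2/3$.

- *Reject* if $\Pr[\varphi]\ge\epsilon+2\gamma$.
- *Accept* if $\varphi\wedge\psi_0\wedge\psi_1$ has a refutation of size at most $N$, where $\psi_0$ consists of clauses that each fail with probability at most $\eta$, and $\psi_1$ is witnessed with probability at least $1-\epsilon+2\gamma$.

This is the problem of [13, Theorem 28], where $\eta$ is quasipolynomially small. The case $\eta=0$ is the easiest.

**Theorem 5 (Clegg, Edmonds and Impagliazzo [6]).** *There is a test that, given a system $\Phi$ and an integer $\Delta$, uses $\mathrm{poly}(|\Phi|)\,n^{O(\Delta)}$ steps and field operations. It reports a refutation only if $\Phi$ has no Boolean solution. It does so whenever $\Phi$ has a PCR refutation in which every monomial mentions at most $\Delta$ variables.*

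### 2.3 Thresholds

**Theorem 6 (Park and Pham [18]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal H$ be a nonempty family of nonempty subsets of a finite set, each of size at most $n$, where $n\ge2$. Let $p\in(0,1)$. Suppose that $\sum_{S\in\mathcal G}p^{|S|}>1/2$ whenever every member of $\mathcal H$ contains a member of $\mathcal G$. Then a random subset, including each element independently with probability $\min(1,C_0p\log n)$, contains a member of $\mathcal H$ with probability at least $1/2$.*

We use this only for spread distributions, the setting of the earlier fractional theorem [8].

## 3 Automatizability over steady distributions

### 3.1 Steady distributions

**Definition 7 (Steadiness).** Let $K\ge2$ and $w\ge1$ be integers, and let $\eta\ge0$. A term $U$ *excludes* a literal $\ell$ if some subterm $U'\subseteq U$ with at most $2Kw$ literals has $\Pr[U'\wedge\ell]\le\eta$.

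The distribution $D$ is *$(K,w,\eta)$-steady* if the following hold for every literal $\ell$ and every term $U$ on the other variables with $\Pr[U]>0$.

- **(A)** If $\Pr[\ell]>\eta$, then $\Pr[\ell\mid U]\le K\Pr[\ell]$.
- **(B)** If $U$ has cost at most $w$, then either $\Pr[\ell\mid U]\ge\Pr[\ell]/K$, or $U$ excludes $\ell$.

Condition (A) ranges over terms of every width, but it is vacuous for literals of probability at least $1/K$.

**Proposition 8.**

1. *Let $\beta\le1/2$ and $2n\eta\le\beta^{w/\beta+1}$. Suppose that, conditioned on any positive-probability term with at most $w/\beta$ literals, every literal has probability at most $\eta$ or at least $\beta$. (This is a bias gap.) Then $D$ is $(K,w,\eta)$-steady for $K\ge2/\beta$.*
2. *Let $D(x)\propto\exp(\sum_i\theta_ix_i+H(x))$, where flipping one bit changes $H$ by at most $J$. Then $D$ is $(K,w,\eta)$-steady for $K\ge\max(2,e^{2J})$ and all $w,\eta$.*

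*Proof.* (1) Condition (A) is vacuous. For (B), let $U'$ consist of the literals of $U$ whose cost exceeds $\eta$. Each has cost at least $\beta$, so there are at most $w/\beta$ of them.

If $\Pr[U'\wedge\ell]\le\eta$, then $U$ excludes $\ell$. Otherwise every factor in the chain rule for $\Pr[U'\wedge\ell]$ exceeds $\eta$, and hence is at least $\beta$. Thus $\Pr[\ell\mid U']\ge\beta$ and $\Pr[U'\wedge\ell]\ge2n\eta$. It follows that
$$\Pr[\ell\mid U]\ge\frac{\Pr[U'\wedge\ell]-n\eta}{\Pr[U']}\ge\frac\beta2\ge\frac1K .$$

(2) Given all other variables, the probability of $\ell$ is $1/(1+e^{-y})$, where $y$ ranges over an interval of length $2J$. The logarithm of this function is 1-Lipschitz, so any two such probabilities have ratio at most $e^{2J}$. Both $\Pr[\ell]$ and $\Pr[\ell\mid U]$ are averages of them. ∎

We need Theorem 6 with unequal rates, which follows by a standard cloning argument.

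**Lemma 9.** *Let $n\ge2$ and $q_1,\dots,q_n>0$. Let $X$ be a random subset of $[n]$ with $\Pr[S\subseteq X]\le\prod_{i\in S}q_i$ for every $S$. For an integer $t\ge1$, let $W$ include each $i$ independently with probability at least $\min(1,2C_0tq_i\log n)$. Then $W$ contains a set in the support of $X$ with probability at least $1-2^{-t}$.*

*Proof.* We may assume that $X$ is never empty. Choose $0<p\le\min_iq_i$ with $C_0p\log n<1$. Replace $i$ by $\lceil q_i/p\rceil\le2q_i/p$ clones. Form $X'$ by independently choosing a uniform clone of each element of $X$. Then $\Pr[S'\subseteq X']\le p^{|S'|}$ for every set $S'$ of clones.

If every set in the support of $X'$ contains a member of $\mathcal G$, a union bound gives $\sum_{S'\in\mathcal G}p^{|S'|}\ge1$. By Theorem 6, a random set of clones of rate $C_0p\log n$ contains a set in this support with probability at least $1/2$. Its projection to $[n]$ includes each $i$ independently, with probability at most $2C_0q_i\log n$. The set $W$ stochastically dominates the union of $t$ independent projections. ∎

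### 3.2 The algorithm

Assume $N\ge100$ and $n\ge2$, and set
$$w=\Big\lceil\frac{3K\ln N}{\mu}\Big\rceil,\qquad d=2Kw,\qquad \eta=N^{-4d},\qquad \eta_1=N^{-3d},$$
$$B=2C_0\lceil2\log N\rceil\log N,\qquad \Delta_0=\lceil36BKw\rceil,\qquad \Delta=\Delta_0+\lceil2\log N\rceil .$$
By *$K$-steady* we mean $(K,w,\eta)$-steady for these values.

**Algorithm 1.**

*Learning phase.* For every term $T$ with at most $d+1$ literals, compute an estimate $\hat p(T)$ of $\Pr[T]$ to within $\eta_1$. Let $\mathcal E$ be the set of these terms with $\hat p(T)\le2\eta_1$. Let $\Phi$ consist of $\varphi$ and the equations $T=0$ for $T\in\mathcal E$.

*Processing one example $\rho$.*

1. Whenever $U\wedge\ell\in\mathcal E$, the term $U$ is satisfied by $\rho$, and the variable of $\ell$ is hidden, set $\ell$ to false. If two such settings conflict, declare $\rho$ *refuted* and stop. Otherwise call the result $\rho^+$, and let $I$ be its set of unassigned variables.
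2. For $i\in I$, let $r_i$ be a literal on $x_i$ with the smaller estimate, and put $q_i=3K\hat p(r_i)$. Form $W\subseteq I$ by including each $i$ independently with probability $\min(1,Bq_i)$.
3. For each $S\subseteq I$ with $|S|\le2\log N$, extend $\rho^+$ to $\sigma_S$ by setting $r_i$ to false for all $i\in I\setminus(W\cup S)$. Run the test of Theorem 5 on $\Phi|_{\sigma_S}$ with parameter $\Delta$.
4. Declare $\rho$ *refuted* if all these tests report a refutation.

*Decision.* Process $\lceil2/\gamma^2\rceil$ fresh examples. Accept if at most an $\epsilon$ fraction of them are not refuted, and reject otherwise.

A term $T$ is visibly true with probability $\mu^{|T|}\Pr[T]$. By Hoeffding's inequality, $N^{O(d)}$ examples make all the estimates accurate with probability at least $9/10$. We fix accurate estimates from now on. They have three consequences.

- Every term with at most $d+1$ literals and probability at most $\eta_1$ belongs to $\mathcal E$.
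- The probability that $x\sim D$ satisfies some term of $\mathcal E$ is at most $3\eta_1(2n+1)^{d+1}\le N^{-2}$. Hence $\Pr[\Phi]\ge\Pr[\varphi]-N^{-2}$.
- If $\ell$ is a literal on a variable of $I$, then $\ell\notin\mathcal E$, by step 1 with $U$ empty. Therefore
$$\Pr[\ell]>\eta_1,\qquad \tfrac12\hat p(\ell)\le\Pr[\ell]\le\tfrac32\hat p(\ell).\tag{1}$$

### 3.3 Analysis of Algorithm 1

In this subsection $D$ is $K$-steady. We first show that the restriction preserves a solution.

**Lemma 10.** *A random example is not refuted with probability at least $\Pr[\varphi]-3N^{-2}$.*

*Proof.* Call $\rho$ *good* if $\Pr[\Phi\mid\rho]\ge N^{-2}$. Averaging over $\rho$ gives
$$\Pr[\rho\text{ is good}]\ge\Pr[\Phi]-N^{-2}\ge\Pr[\varphi]-2N^{-2}.$$
Fix a good $\rho$. Every solution of $\Phi$ that extends $\rho$ obeys all the settings of step 1. So there is no conflict, and every such solution extends $\rho^+$.

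Draw $x$ from $D$ conditioned on $\rho\wedge\Phi$, and let $X=\{i\in I:r_i(x)=1\}$. By the chain rule, (A) and (1), every $S\subseteq I$ satisfies
$$\Pr[S\subseteq X]\le N^2\Pr\Big[\bigwedge_{i\in S}r_i\ \Big|\ \rho\Big]\le N^2\prod_{i\in S}K\Pr[r_i]\le N^2\,2^{-|S|}\prod_{i\in S}q_i .$$

Choose an inclusion-maximal $S$ with $\Pr[S\subseteq X]\ge\prod_{i\in S}q_i$. One exists because the empty set qualifies. The display shows that $|S|\le2\log N$. By maximality, every $S'\subseteq I\setminus S$ satisfies
$$\Pr[S'\subseteq X\mid S\subseteq X]\le\prod_{i\in S'}q_i .$$

Apply Lemma 9 to $X\setminus S$, conditioned on $S\subseteq X$, with $t=\lceil2\log N\rceil$. With probability at least $1-N^{-2}$ over $W$, some solution of $\Phi$ extending $\rho^+$ has all its true literals $r_i$ indexed in $W\cup S$. This solution extends $\sigma_S$, so the test for $S$ cannot report a refutation. ∎

Next we show that monomials become narrow. Fix a term $T=\ell_1\wedge\dots\wedge\ell_r$ and a mask, and scan the literals in order. Let $U_j$ be the conjunction of the earlier literals that are both live and on visible coordinates. Call $\ell_j$ *live* if $U_j$ does not exclude $\neg\ell_j$. Liveness of $\ell_j$ depends only on the earlier mask bits, and not on $x$.

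**Lemma 11.** *The probability that $\rho$ does not falsify $T$ and the live literals of $T$ have total cost exceeding $w$ is at most $N^{-3}$.*

*Proof.* Stop the scan just after the total live cost first exceeds $w$, or at the end if it never does. Let $L$ index the live literals scanned. Let $m_j\in\{0,1\}$ indicate that the variable of $\ell_j$ is visible.

For $j\in L$, the term $U_j$ has cost at most $w$. Hence (B) gives $\Pr[\ell_j\mid U_j]\le1-c(\ell_j)/K$ whenever $\Pr[U_j]>0$. Given the mask, the probability that $\rho$ does not falsify $T$ is therefore at most
$$Z=\prod_{j\in L}\big(1-m_jc(\ell_j)/K\big).$$

Membership of $j$ in $L$ is determined by $m_1,\dots,m_{j-1}$. Conditioning on the mask bits one at a time shows that
$$\mathbb E\bigg[\frac{Z}{\prod_{j\in L}(1-\mu c(\ell_j)/K)}\bigg]=1 .$$
When the live cost exceeds $w$, the denominator is at most $e^{-\mu w/K}\le N^{-3}$. The contribution of this event to $\mathbb E[Z]$ is thus at most $N^{-3}$. ∎

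**Lemma 12.** *For each term $T$, with probability at least $1-2N^{-3}$, one of the following holds: step 1 finds a conflict, $\rho$ falsifies $T$, or at most $\Delta_0$ variables of $T$ lie in $W$.*

*Proof.* By Lemma 11, it suffices to consider a conflict-free $\rho$ that does not falsify $T$ and has live cost at most $w$. Such a $\rho$ satisfies every $U_j$.

If $\ell_j$ is hidden and not live, then $U'\wedge\neg\ell_j\in\mathcal E$ for some $U'\subseteq U_j$, so step 1 assigns its variable. Thus every variable $x_i$ of $T$ with $i\in I$ belongs to a live literal $\ell_j$. For this variable, (1) gives
$$q_i\le3K\hat p(\neg\ell_j)\le6Kc(\ell_j).$$

The number of variables of $T$ in $W$ is therefore a sum of independent indicators with mean at most $6BKw\le\Delta_0/6$. By the Chernoff bound, it exceeds $\Delta_0$ with probability at most $2^{-\Delta_0}\le N^{-3}$. ∎

It remains to handle the valid premises, which may have any width.

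**Lemma 13.** *If $\Pr[T]\le\eta$, then either $T$ has a subterm in $\mathcal E$, or $\rho$ falsifies $T$ with probability at least $1-N^{-3}$.*

*Proof.* Let $T_0$ consist of the literals of $T$ that are live when all coordinates are visible.

Suppose first that $T_0$ has cost exceeding $w$. A literal not excluded by a term is not excluded by any of its subterms. So when we scan $T_0$ itself, all its literals are live under every mask. Lemma 11 shows that $T_0$, and hence $T$, is falsified with probability at least $1-N^{-3}$.

Now suppose that $T_0$ has cost at most $w$. Let $T_1$ consist of its literals of cost at least $1/(2K)$. There are at most $d$ of them. Let $T_2$ consist of its literals of cost strictly between $\eta$ and $1/(2K)$. Apply (A) to the negations of the literals of $T_2$, and use $1-y\ge e^{-2y}$ for $0\le y\le1/2$. This gives
$$\Pr[T_1\wedge T_2]\ge\Pr[T_1]\prod_{\ell\in T_2}(1-Kc(\ell))\ge e^{-d}\Pr[T_1].$$

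If $T_1\wedge T_2$ holds and $T$ fails, then either a literal of cost at most $\eta$ fails, or $T_0$ holds and a literal that is not live fails. These are at most $n$ events, each of probability at most $\eta$. Hence
$$\Pr[T_1]\le e^d(n+1)\eta\le\eta_1,$$
and $T_1\in\mathcal E$. ∎

**Theorem 14.** *Fix $\mu\in(0,1)$ and a field. Given $K$ and $N\ge100$, Algorithm 1 solves PAC-refutation for PCR, with tolerance $\eta=N^{-8Kw}$, over every $(K,w,\eta)$-steady distribution, where $w=\lceil3K\ln N/\mu\rceil$. It uses $N^{O_\mu(K^2\log^3N)}$ steps and field operations.*

*Proof.* The running time follows from Theorem 5, since $\Delta=O_\mu(K^2\log^3N)$. Note that $3N^{-2}\le\gamma$.

In the rejecting case, Lemma 10 shows that an example is not refuted with probability at least $\epsilon+\gamma$.

In the accepting case, fix the refutation $\Pi$. For each of its monomials, form a term by keeping one literal of each variable that it mentions. Apply Lemma 12 to these terms, and Lemma 13 to the clauses of $\psi_0$ used in $\Pi$. There are at most $N$ of each. With probability at least $1-\epsilon+2\gamma-3N^{-2}$, either step 1 finds a conflict or all of the following hold:

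- $\psi_1$ is witnessed;
- every monomial of $\Pi$ is set to zero by $\rho$ or has at most $\Delta_0$ variables in $W$;
- every premise $T=0$ used from $\psi_0$ is witnessed, or $T$ has a subterm in $\mathcal E$.

In the latter situation, consider $\Pi|_{\sigma_S}$ for any $S$ in step 3. Its monomials mention at most $\Delta$ variables. Each premise from $\psi_0\wedge\psi_1$ has become $0=0$, or can be derived by multiplication from an equation of $\Phi|_{\sigma_S}$ within the same bound. So every test reports a refutation. An example is therefore not refuted with probability at most $\epsilon-\gamma$.

By Hoeffding's inequality, the final decision errs with probability at most $e^{-4}$ in either case. Adding the probability $1/10$ of inaccurate estimates leaves a total error below $1/3$. ∎

## 4 Arbitrary distributions and the learning of DNF

### 4.1 A hidden bit that resolution can reason about

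The first lemma is a variant of the standard dual polynomial for OR [20, 5].

**Lemma 15.** *For integers $k\ge1$ and $A\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,Ak^2\}$ with the same moments up to order $k$, such that $\nu_0(0)\ge1-7/A$ and $\nu_1(0)=0$. They can be computed in time $\mathrm{poly}(A,k)$.*

*Proof.* Let $G=\{0,1\}\cup\{Aj^2:1\le j\le k\}$. For $y\in G$, put
$$\omega(y)=\frac{\prod_{y'\in G\setminus\{0\}}y'}{\prod_{y'\in G\setminus\{y\}}(y'-y)} .$$
Since $|G|=k+2$, Lagrange interpolation gives $\sum_y\omega(y)g(y)=0$ for every polynomial $g$ of degree at most $k$. We have $\omega(0)=1$ and $\omega(1)<0$. The identity
$$\prod_{1\le i\le k,\ i\ne j}|i^2-j^2|=\frac{(k-j)!\,(k+j)!}{2j^2}$$
gives
$$|\omega(Aj^2)|=\frac{2\,(k!)^2}{(Aj^2-1)(k-j)!\,(k+j)!}\le\frac4{Aj^2}.$$
The positive part of $\omega$ therefore has total mass at most $1+7/A$. The negative part has the same mass, by taking $g=1$. Normalize these two parts to obtain $\nu_0$ and $\nu_1$. ∎

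**Lemma 16.** *Given $k\ge1$ and $A\ge2$, one can construct in time $\mathrm{poly}(A,k)$ a 3-CNF $\Gamma$ with distinguished variables $u_1,\dots,u_m,v_1,\dots,v_m$, and two efficiently samplable distributions $Y_u,Y_v$ on its solutions, such that:*

1. *$\Gamma\wedge\bigwedge_i\neg u_i\wedge\bigwedge_i\neg v_i$ has a resolution refutation of width 3 and size $\mathrm{poly}(A,k)$;*
2. *under $Y_u$, all the $v_i$ are false with probability at least $1-7/A$;*
3. *under $Y_v$, all the $u_i$ are false with probability at least $1-7/A$;*
4. *$Y_u$ and $Y_v$ have the same marginal on every set of at most $k$ variables.*

*Proof.* **The formula.** Let $m=2Ak^2$. A *stage* is a sequence of $R\le m^3$ transpositions of $[m]$, obtained by listing all transpositions $m-1$ times. Every permutation is the product of some subsequence, which can be found efficiently. Concatenate $k+1$ stages to obtain $\tau_1,\dots,\tau_L$, where $L=(k+1)R$.

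Besides the $u_i$ and $v_i$, there are activity variables $a_{j,i}$ for $0\le j\le L$ and $i\in[m]$, and switches $s_1,\dots,s_L$. The formula $\Gamma$ consists of the unit clause $a_{0,1}$ and the clauses
$$a_{j-1,i}\wedge\neg s_j\to a_{j,i},\qquad a_{j-1,i}\wedge s_j\to a_{j,\tau_j(i)},\qquad a_{L,i}\to u_i\vee v_i .$$
For (1), first derive every $\neg a_{L,i}$. Working backwards, derive $\neg a_{j-1,i}$ from $\neg a_{j,i}$ and $\neg a_{j,\tau_j(i)}$ by resolving on $s_j$. This ends in a contradiction with $a_{0,1}$.

**The distributions.** For nonnegative integers $b,b'$ with $1\le b+b'\le m$, define $Y(b,b')$ as follows.

Color $b$ of the $m$ wires with $u$ and $b'$ others with $v$, uniformly subject to wire 1 being colored. For each stage $g$, independently choose a uniform permutation $\pi_g$, and set the switches of that stage to realize it by a fixed rule. Move the colors through the switches. Let $a_{j,i}$ indicate that wire $i$ is colored after step $j$, and let $u_i,v_i$ indicate its final color. This assignment satisfies $\Gamma$.

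Obtain $Y_u$ by drawing $b\sim\nu_1$ and $b'\sim\nu_0$ independently. Obtain $Y_v$ by drawing $b\sim\nu_0$ and $b'\sim\nu_1$ independently. In both cases $1\le b+b'\le m$. Claims (2) and (3) follow from Lemma 15.

**The marginals.** Fix values for at most $k$ variables. We show that their probability under $Y(b,b')$ is a polynomial in $(b,b')$ of total degree at most $k$. This implies (4), because $\nu_0$ and $\nu_1$ have equal moments.

Say that stage $g$ *owns* the variables $s_j$ and $a_{j,i}$ with $(g-1)R<j\le gR$. Some stage $g$ owns none of the chosen variables. Condition on the permutations of all other stages, whose law does not depend on $(b,b')$. This fixes all the chosen switches.

Each chosen activity variable before stage $g$ is now a fixed coordinate of $(a_{0,i})_i$. That vector has first coordinate 1, and is uniform of weight $b+b'-1$ on the other coordinates. Write $(y)_e$ for the falling factorial. A given pattern with $e$ ones on $r$ of those other coordinates has probability
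$$\frac{(b+b'-1)_e\,(m-b-b')_{r-e}}{(m-1)_r}.$$

Each remaining chosen variable is a function of one fixed coordinate of the coloring at step $gR$. Since $\pi_g$ is uniform, this coloring is uniform given $(b,b')$ and independent of the initial coloring. A given pattern on $r'$ coordinates, with $e$ colored $u$ and $e'$ colored $v$, has probability
$$\frac{(b)_e\,(b')_{e'}\,(m-b-b')_{r'-e-e'}}{(m)_{r'}}.$$

The conditional probability of the chosen values is a sum of products of these two expressions, with $r+r'\le k$. It is therefore a polynomial of degree at most $k$. Averaging over the other permutations preserves this property. ∎

### 4.2 The reduction

**Theorem 17.** *For every $\mu\in(0,1)$ and $\epsilon\in(0,1/2]$ there is a constant $C$ with the following property. Suppose that PAC-refutation for resolution, with this $\mu$ and $\epsilon$ and with tolerance $0$, can be solved for all distributions in time $t(N)$, where $t$ is time-constructible and $t(N)=2^{N^{o(1)}}$. Then $s$-term DNF on $n$ variables can be PAC-learned from random examples under every distribution, with error $\alpha$ and confidence $1-\delta$, in time*
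$$\mathrm{poly}\big(t((ns)^C),\,n,\,s,\,1/\alpha,\,\log(1/\delta)\big).$$
*The hypothesis output is a circuit. The same conclusion follows from such an algorithm for PCR over any field.*

*Proof.* The last assertion follows because PCR polynomially simulates resolution.

Let $f$ be the target DNF and $P$ the distribution of its examples. We may assume that $ns$ exceeds a suitable constant. We construct a weak learner and then boost. Assume for now that $\Pr_P[f=1]\in[1/4,3/4]$. The learner can then sample from $P_0$ and $P_1$, the distributions of negative and positive examples.

**Parameters and variables.** Set
$$k=ns,\qquad A=112s,\qquad \kappa=\epsilon\Big(1+\frac1{4s}\Big),\qquad \gamma=\frac{\epsilon}{16s}.$$
Thus $7/A=1/(16s)$ and $\kappa\le5/8$. Take $\Gamma,Y_u,Y_v$ from Lemma 16, and let $M$ be the number of variables of $\Gamma$.

Represent each variable of $\Gamma$ as the parity of $h$ new variables, its *shares*. Here $h\ge2$ is least with $M\mu^h\le1/2$. A clause mentioning variables of $\Gamma$ will stand for its CNF expansion in their shares. Since $h=O_\mu(\log M)$, a clause mentioning at most three such variables has an expansion of polynomial size.

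We also use bits $z_0,z_1,\dots,z_n$, and write $z=(z_1,\dots,z_n)$. Represent each of these bits by $r$ identical copies, where $r$ is least with $(n+1)(1-\mu)^r\le\gamma$.

**The query.** The CNF $\varphi$ asserts that:

- $\Gamma$ holds and every $u_i$ is false;
- every copy of $z_0$ is true;
- every copy of each $z_j$ equals its first copy.

The query does not depend on $f$ or $P$.

**The distributions.** For $Y\in\{Y_u,Y_v\}$ and $Q\in\{P_0,P_1\}$, define $D[Y,Q]$ as follows. Draw an assignment from $Y$, and independently choose uniform shares for each of its bits. Independently set $z_0=1$ with probability $\kappa$. Then draw $z$ as follows:

- uniformly, if $z_0=0$;
- from $Q$, if $z_0=1$ and every $v_i$ is false;
- from $P_0$, if $z_0=1$ and some $v_i$ is true.

**Claim 1: the algorithm must accept under $D[Y_u,P_1]$.** Some term $T$ of $f$ has $\Pr_{P_1}[T]\ge1/s$. Let $\psi_0$ consist of the clauses
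$$z_0\wedge T(z)\to\neg v_i\qquad(i\in[m]),$$
written on the first copies. These hold with probability 1. Indeed, if $z_0$ and $v_i$ are both true, then $z$ is a negative example, and so it falsifies $T$.

For each literal $\ell$ of $T$, let $\psi_1$ contain the clause saying that some copy of $z_0$ is false or some copy of $\ell$ is true. Except with probability $\gamma$, every $z_j$ has a visible copy. In that event $\psi_1$ is witnessed whenever $z_0=0$ or $T(z)=1$. It is therefore witnessed with probability at least
$$1-\kappa+\frac{\kappa}{s}\Big(1-\frac1{16s}\Big)-\gamma\ \ge\ 1-\epsilon-\frac{\epsilon}{4s}+\frac{15\epsilon}{16s}-\frac{\epsilon}{16s}\ \ge\ 1-\epsilon+2\gamma .$$

To refute $\varphi\wedge\psi_0\wedge\psi_1$, first remove the copies of $\neg z_0$ from $\psi_1$. Use the equalities between copies to derive each literal of $T$ on its first copy. Then $\psi_0$ yields the expansion of every $\neg v_i$. Finally, simulate the refutation in Lemma 16(1). Each of its steps involves $O(h)$ shares, and so takes $2^{O(h)}$ resolution steps.

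For a suitable $C$, the value $N=(ns)^C$ bounds the size of this refutation, the size of the query, the number of variables, and $1/\gamma$. This proves Claim 1. Write $t=t(N)$. The algorithm uses at most $t$ examples, and $t\le2^k/6$ once $ns$ is large enough.

**Claim 2: the algorithm must reject under $D[Y_v,P_0]$.** By Lemma 16(3),
$$\Pr[\varphi]\ge\kappa\Big(1-\frac1{16s}\Big)\ge\epsilon\Big(1+\frac1{8s}\Big)=\epsilon+2\gamma .$$

**Claim 3: masked examples from $D[Y_u,P_0]$ and $D[Y_v,P_0]$ are within statistical distance $2^{-k}$.** In both distributions, $(z_0,z)$ has the same law and is independent of the shares.

Call a variable of $\Gamma$ *exposed* if all its shares are visible. Given the mask, the visible shares of the unexposed variables are uniform and independent of the assignment to $\Gamma$. So if at most $k$ variables are exposed, Lemma 16(4) makes the two conditional laws identical. More than $k$ variables are exposed with probability at most $(M\mu^h)^{k+1}\le2^{-k}$. This proves Claim 3.

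By the three claims, the algorithm accepts under $D[Y_u,P_1]$ with probability at least $2/3$. Under $D[Y_u,P_0]$, it accepts with probability at most $1/3+t2^{-k}\le1/2$.

**The weak learner.** A masked example from $D[Y_u,Q]$ can be generated from one sample of $Q$, one sample of $P_0$, and internal randomness. Define a random hypothesis $g$ as follows.

Choose $j\in[t]$ uniformly. On input $z^*$, generate $t$ masked examples. In place of the sample of $Q$, use a sample of $P_1$ for the first $j-1$ examples, $z^*$ for the $j$th, and a sample of $P_0$ for the rest. Run the algorithm on these examples, and output 1 if it accepts. All samples and random choices are fixed in advance, so $g$ is a circuit of size $\mathrm{poly}(t,N)$.

Let $p_b=\Pr_{g,\,z^*\sim P_b}[g(z^*)=1]$. The sum over $j$ telescopes, giving $p_1-p_0\ge1/(6t)$. If $\Pr_P[f=1]=1/2+\xi$, then
$$\Pr_{g,\,z^*\sim P}[g(z^*)=f(z^*)]=\frac12+\frac{p_1-p_0}2+\xi(p_1+p_0-1)\ge\frac12+\frac1{12t}-|\xi| .$$

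If $|\xi|\le1/(24t)$, the expected advantage of $g$ over guessing is at least $1/(24t)$. Its advantage is then at least $1/(48t)$ with probability $\Omega(1/t)$. If $|\xi|>1/(24t)$, a constant hypothesis has advantage exceeding $1/(24t)$. This also covers the case $\Pr_P[f=1]\notin[1/4,3/4]$ set aside earlier.

The learner generates $O(t)$ independent hypotheses $g$, abandoning any whose sampling exceeds a fixed polynomial time bound. It adds the two constants and chooses the best candidate on $\mathrm{poly}(t)$ fresh examples. With probability at least $2/3$, the chosen hypothesis has advantage $\Omega(1/t)$. This works for every $P$, so Schapire's boosting theorem [19] gives the stated learner. ∎

In these distributions every literal has probability at least $\min(\epsilon,1/6)$. They therefore satisfy condition (A) with a constant $K$. Extending Theorem 14 to all distributions satisfying (A) alone would already give a quasipolynomial-time learner for DNF.

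## 5 Directions for future research

We have not settled the distribution-free problem in which $\psi_0$ is empty, which is PAC-automatizability in the narrower sense of [13, Definition 17]. Our reduction places all its difficulty in a wide valid premise. Once that premise is known, the refutation is easy to find. The reduction also uses $\gamma=\Theta(1/s)$, and we do not know whether it can be made to work with constant $\gamma$.

On the positive side, condition (A) concerns terms of every width, whereas a bias gap is a local property. Lemma 10 needs the global condition because it produces an actual solution. It would suffice to show that the restricted query has no low-degree refutation, and a local version of (A) might be enough for that, at least for resolution. It would also be useful to let the base rates depend on a hidden context, as they do in mixtures of steady distributions.
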